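# A Sharp Mutation Threshold for Convergence of the Simple Genetic Algorithm with Uniform Crossover on Random Fitness Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logarithmic convergence of the infinite population genetic algorithm (GA) rests on the conjecture that every trajectory converges when the mutation rate $\mu$ is below one half. This paper determines when that conjecture holds for most fitness functions, in the case of proportional selection and uniform crossover at rate one. Let a fitness function on $\ell$-bit strings be drawn uniformly from the simplex. There is a constant $C$ for which the following holds with probability exponentially close to one. If $\mu\ge(\ln\ell+C)/\ell$, every trajectory comes within $\delta$ of a single hyperbolic fixed point in $\mu^{-1}\ln(\ell^2/\delta)$ generations. If $\mu\le(\ln\ell-C)/\ell$, there are exponentially many disjoint open sets of populations whose trajectories never converge. These sets have small total volume unless $\mu$ is exponentially small. A corresponding threshold is proved for independent fitness values with a common mean and with tails between exponential and Gaussian.

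**Keywords**

Convergence, genetic algorithm, focused heuristic, random fitness, error threshold.

## 1. Introduction

Vose (1996) proved that the infinite population GA converges in logarithmic time, provided, among other things, that all of its trajectories converge. He called the assertion that they do so a fundamental conjecture of the simple GA. A conjecture about all fitness functions can fail for contrived reasons and still be a sound guide to behavior. The question taken up here is whether it is true of a typical fitness function.

The answer depends on the mutation rate, and it changes abruptly. This section reviews the algorithm, says what "typical" means, and describes the result. Section 2 contains the proof, and Section 3 discusses the hypotheses and consequences.

### 1.1 Random Heuristic Search

Let $\Omega=\{0,1\}^\ell$, with Hamming distance $d$. A population is represented by its vector of proportions, which is a point of the simplex $\Lambda$ of probability vectors on $\Omega$. The center of $\Lambda$ is denoted by $\bar x$. Products of vectors are componentwise, and $\|\cdot\|$ is the sum of absolute values.

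Given a positive fitness function $f$, proportional selection is the map
$$F(x)=fx/\langle f,x\rangle .$$
Uniform crossover takes each bit of the child from either parent with probability $1/2$. Mutation then flips each bit with probability $\mu\in[0,1/2]$. The child of $s$ and $s'$ therefore has a product distribution $P_{s,s'}$. A bit on which the parents disagree is uniform, and a bit on which they agree is retained with probability $1-\mu$. For real vectors $v$ and $y$, put
$$M(v,y)=\sum_{s,s'}v_s\,y_{s'}\,P_{s,s'} .$$
This form is bilinear and symmetric. The *heuristic* of the simple GA is
$$\mathcal G(x)=M(F(x),F(x)).$$
With population size $r$, the generation following $x$ consists of $r$ independent samples from $\mathcal G(x)$. The infinite population algorithm iterates $\mathcal G$.

The heuristic is *focused* if $\mathcal G^t(x)$ converges for every $x\in\Lambda$. A fixed point is *hyperbolic* if the differential there has no eigenvalue of modulus one, and *stable* if the spectral radius of the differential is less than one. Vose's theorem assumes that $\mathcal G$ is focused, that its fixed points are hyperbolic, and that preimages of null sets are null. It concludes that, for any density of initial populations, all but an arbitrarily small fraction come within $\delta$ of their limits in $O(-\log\delta)$ generations. The implied constant is not estimated.

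Hyperbolicity is generic under proportional selection with positive mutation (Eberlein, 1996). Focus has been proved for low epistasis and small mutation rates (Vose & Wright, 1994), and it can fail when mutation is not restricted to a rate below one half (Wright & Bidwell, 1997). In population genetics, cycling under diploid selection is classical (Hastings, 1981; Akin, 1982). Weissman (2026) recently proved that a stable cycle exists for constant haploid fitness, in a continuous-time model of three loci without mutation. He also reports independent numerical work of Shen and Feldman in discrete time. Those examples are specially tuned, and they leave open how prevalent cycling is.

### 1.2 Random Fitness Functions

Since $\mathcal G$ is unchanged when $f$ is scaled, a fitness function may be regarded as a point of $\Lambda$. Lebesgue measure then gives a meaning to "most fitness functions." Sampling from it amounts to taking the $f_i$ to be independent exponential variables of mean one.

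The argument covers a larger class. Fix $\kappa\in[1,2]$ and $B\ge1$. A *random fitness function of order $\kappa$* consists of independent positive variables $f_i$ such that

1. $\mathbb E\exp((f_i/B)^\kappa)\le2$;
2. each $f_i$ has a density that is at least $\exp(-(Bt)^\kappa)$ at every $t\ge B$.

It is *unstructured* if $\mathbb Ef_i=1$ for all $i$. The uniform distribution on $\Lambda$ gives an unstructured function of order 1. A structured example of order 2 is obtained by taking any function $\Omega\to[0,1]$ and adding independent noise $\sigma|N_i|$, with $N_i$ standard normal and $\sigma>0$ fixed. In every case the largest fitness value is, with high probability, of the order of
$$H=\ell^{1/\kappa}.$$

The main result, Theorem 2.1, is that for unstructured functions the conjecture changes from false to true at
$$\mu\ell=\ln H+O(1).$$
Above this threshold, with high probability, all trajectories converge to one stable fixed point, with an explicit bound on the time that does not depend on the initial population. Below it, with high probability, $\mathcal G$ is not focused. This second half does not require $f$ to be unstructured. For long strings it includes the customary rate $\mu=1/\ell$.

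The threshold has the form of Eigen's (1971) error threshold. Transitions between localized and dispersed populations have been studied on random landscapes without recombination (Franz, Peliti, & Sellitto, 1993) and with it (Neher & Shraiman, 2009), and on a single peak with recombination (Boerlijst, Bonhoeffer, & Nowak, 1996). The issue here is the behavior of *every* trajectory. Convergence has to be established uniformly over all initial populations, including those chosen with knowledge of $f$.

## 2. Demonstration

Throughout, $f$ is a random fitness function of order $\kappa$, and $\ell$ is sufficiently large. The letters $C$ and $a$ denote positive constants that depend only on $\kappa$ and $B$ and may change from line to line. Constants with subscripts are fixed. Put
$$\xi=f-\mathbb Ef,\qquad c=\mu\ell,\qquad q=(1-\mu)^\ell .$$
Jensen's inequality gives $\mathbb Ef_i\le B$. Every component of $P_{s,s'}$ is at most $q$. Writing $d=d(s,s')$,
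$$\|P_{s,s'}\|_2=(1-2\mu+2\mu^2)^{(\ell-d)/2}\,2^{-d/2}\le
\begin{cases}e^{-c/2}&\text{always,}\\ 2q(3/4)^d&\text{if }c\le56\ln\ell.\end{cases}\tag{1}$$

Let $u_j=\frac18(\frac12-\mu)^j$. Let $\mathcal A$ be the family consisting of

- the product distributions whose bit probabilities lie in $\{0,\mu,\frac12,1-\mu,1\}$;
- the vectors $i\mapsto(1-u_j)^{d(i,z)}P_{s,s'}(i)$, for $s,s',z\in\Omega$ and $0\le j\le\ell$.

This family has at most $9^\ell$ members. The first proposition is a standard concentration estimate.

**PROPOSITION 2.1:** *For each fixed vector $v$ and each $t\ge1$,*
$$\Pr\{|\langle\xi,v\rangle|>t\|v\|_2\}\le2\exp(-at^\kappa).\tag{2}$$
*Consequently there is a constant $C_1$ such that, with probability at least $1-e^{-\ell}$,*
$$|\langle\xi,v\rangle|\le C_1H\|v\|_2\quad\text{for all }v\in\mathcal A.\tag{3}$$

**PROOF:** Assume $\|v\|_2=1$. If $\kappa>1$, condition 1 gives $\ln\mathbb Ee^{\lambda\xi_i}\le C(\lambda^2+|\lambda|^{\kappa'})$, where $\kappa'=\kappa/(\kappa-1)\ge2$. Since $\sum|v_i|^{\kappa'}\le1$, the same bound holds for $\langle\xi,v\rangle$. If $\kappa=1$, the bound $C\lambda^2$ holds for $|\lambda|\le1/C$. In either case, Chernoff's inequality with $\lambda$ a small multiple of $\pm t^{\kappa-1}$ gives (2). Now take $t=C_1H$ and sum over $\mathcal A$. □

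From here on, $f$ is assumed to satisfy (3). Point masses belong to $\mathcal A$, so $\max f\le CH$.

Propositions 2.2 through 2.6 concern convergence. In them $f$ is unstructured, so that $f=1+\xi$, and $\mu>0$. The plan is to compare $\mathcal G$ with the heuristic of a constant fitness function. The following estimate for that heuristic uses the bit-tracing idea of Rabani, Rabinovich, and Sinclair (1998).

**PROPOSITION 2.2:** *Let $y_1,\dots,y_n\in\Lambda$ and $L_jv=2M(v,y_j)$. If the components of $v$ sum to zero, then*
$$\|L_n\cdots L_1v\|\le\ell(1-2\mu)^n\|v\| .$$

**PROOF:** The operator $2^{-n}L_n\cdots L_1$ is a Markov kernel. At its $j$th step, a string is crossed with an independent partner drawn from $y_j$. Each bit is then replaced, with probability $2\mu$, by a fresh uniform bit.

Condition on all partners, masks, and replacements. The final string depends on the initial one only through those bits that were never replaced and never taken from a partner. If there are no such bits, $v$ is sent to zero. Otherwise its norm is not increased. The probability that such a bit exists is at most $\ell\,2^{-n}(1-2\mu)^n$. □

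Selection changes a population substantially, but crossover sees a parent only through a random subset of its bits. For $A\subset\{1,\dots,\ell\}$, let $v_A$ be the marginal of $v$ on the bits in $A$, and define
$$|v|_*=2^{-\ell}\sum_A\|v_A\| .$$
The vector $M(v,y)$ is obtained by applying mutation to the average of $v_A\otimes y_{A^c}$ over $A$. Hence
$$\Big|\sum_iv_i\Big|\le|v|_*\le\|v\|,\qquad\|M(v,y)\|\le|v|_*\,\|y\|.\tag{4}$$
The concentration of a nonnegative vector $y$ will be measured by
$$m_u(y)=\max_z\sum_sy_s(1-u)^{d(s,z)},\qquad m(y)=m_{1/8}(y).$$

**PROPOSITION 2.3:** *For all $s$ and $s'$,*
$$|\xi P_{s,s'}|_*\le C_1H(7/8)^{d(s,s')}.$$
*Hence $|\xi M(v,y)|_*\le C_1H\,m(y)\,\|v\|$ whenever $y\ge0$.*

**PROOF:** Fix $A$, and let $j$ be the number of positions outside $A$ at which $s$ and $s'$ differ. Conditioning $P_{s,s'}$ on the bits in $A$ gives a member of $\mathcal A$ whose Euclidean norm is at most $2^{-j/2}$. By (3), $\|(\xi P_{s,s'})_A\|\le C_1H2^{-j/2}$. The average of $2^{-j/2}$ over $A$ is $((1+2^{-1/2})/2)^{d(s,s')}$, and $(1+2^{-1/2})/2<7/8$. The second assertion follows by summing over $s$ and $s'$. □

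Call a trajectory $x_t=\mathcal G^t(x)$ *$\eta$-spread from $t_0$* if $m(F(x_t))\le\eta$ for all $t\ge t_0$. The next result reduces convergence to this property.

**PROPOSITION 2.4:** *There is $a_0>0$ such that the following holds when $\ell^3\eta\le a_0\mu$. Let $S$ be a nonempty set of populations whose trajectories are $\eta$-spread from $t_0$. Then there is a fixed point $\omega$ such that*
$$\|\mathcal G^t(x)-\omega\|\le C\ell(1-\mu)^{t-t_0}\qquad(x\in S,\ t>t_0).$$
*If $S$ contains a neighborhood of $\omega$, the spectral radius of $d\mathcal G_\omega$ is at most $1-\mu$.*

**PROOF:** Let $x_t$ and $\tilde x_t$ be two trajectories that are $\eta$-spread from 0. Put
$$y_t=F(x_t),\quad\tilde y_t=F(\tilde x_t),\quad\Delta_t=x_t-\tilde x_t,\quad e_t=\|y_t-\tilde y_t\|,\quad w_t=\langle f,x_t\rangle,$$
and let $\beta=C_1H\eta$. By bilinearity and symmetry,
$$\Delta_{t+1}=M(y_t-\tilde y_t,\;y_t+\tilde y_t).$$
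For $t\ge1$, Proposition 2.3 and (4) give
$$|w_t-1|\le|\xi x_t|_*\le\beta\le\tfrac12,\qquad|\xi\Delta_t|_*\le2\beta e_{t-1},\qquad\|\Delta_t\|\le2e_{t-1}.$$
Direct calculation gives
$$y_t-\tilde y_t-\Delta_t=\frac{\xi\Delta_t+(1-w_t)\Delta_t-\langle\xi,\Delta_t\rangle\,\tilde y_t}{w_t}.$$
This identity has two consequences for $t\ge1$:
$$|y_t-\tilde y_t-\Delta_t|_*\le12\beta e_{t-1},\qquad e_t\le CH\|\Delta_t\| .$$
Since $H\le\ell$, it follows that for $t\ge2$,
$$\Delta_{t+1}=M(\Delta_t,\,y_t+\tilde y_t)+\rho_t,\qquad\|\rho_t\|\le C\ell^2\eta\,\|\Delta_{t-1}\|,$$
where the components of $\rho_t$ sum to zero. By Proposition 2.2,
$$\|\Delta_t\|\le\ell(1-2\mu)^{t-2}\|\Delta_2\|+C\ell^3\eta\sum_{j=2}^{t-1}(1-2\mu)^{t-1-j}\|\Delta_{j-1}\| .$$

Let $Q_t=\max_{1\le j\le t}(1-\mu)^{-j}\|\Delta_j\|$. The geometric series with ratio $(1-2\mu)/(1-\mu)$ has sum at most $1/\mu$, so
$$Q_t\le2\|\Delta_1\|+4\ell\|\Delta_2\|+C\ell^3\eta\,\mu^{-1}Q_t .$$
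If $a_0$ is small, the last term is at most $Q_t/2$. Therefore
$$\|\Delta_t\|\le C\ell(1-\mu)^t(\|\Delta_1\|+\|\Delta_2\|).\tag{5}$$

Now shift time by $t_0$. Taking $\tilde x_t=x_{t+1}$ in (5) shows that each trajectory from $S$ converges, necessarily to a fixed point. Taking two trajectories shows that they have the same limit $\omega$. The constant trajectory $\omega$ is $\eta$-spread by continuity, so (5) gives the stated bound.

Finally, for $x\in S$ near $\omega$, (5) gives $\|\mathcal G^t(x)-\omega\|\le K(1-\mu)^t\|x-\omega\|$, with $K$ independent of $t$ and $x$. The point $\omega$ is interior to $\Lambda$ because $\mu>0$. Letting $x\to\omega$ yields $\|d\mathcal G_\omega^{\,t}\|\le K(1-\mu)^t$. □

It remains to show that trajectories spread. This is where the threshold enters.

**PROPOSITION 2.5:** *There is $C_0$ such that, if $c\ge\ln H+C_0$, every trajectory is $\ell^{-5}$-spread from some common $t_0=O(\ln\ln\ell)$.*

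**PROOF:** Fix $z\in\Omega$ and $u\le1/8$. Put $u'=(\frac12-\mu)u$ and $\varphi_i=(1-u)^{d(i,z)}$. The vector $\varphi P_{s,s'}$ is a tensor product with one factor for each bit. If $n$ of the two parents differ from $z$ at that bit, the factor is
$$(1-\mu,\ \mu(1-u)),\qquad(\tfrac12,\ \tfrac12(1-u)),\qquad(\mu,\ (1-\mu)(1-u))$$
for $n=0,1,2$, respectively. The sum of its entries is $1-\mu u-nu'$, which is at most $(1-\mu u)(1-u')^n$. Thus, with $E=(1-u')^{d(s,z)+d(s',z)}$,
$$\langle\varphi,P_{s,s'}\rangle\le e^{-cu}E.\tag{6}$$

Suppose first that $c\ge56\ln\ell$. For $t\ge1$, (1) and (3) give $\langle f,x_t\rangle\ge1/2$. Then (6) gives $m(F(x_t))\le CHe^{-c/8}\le\ell^{-5}$.

Suppose now that $c<56\ln\ell$. The Euclidean norm of each factor above is at most $(1-\mu)(1+\mu^2)(1-u')^n$. For $n=1$ this holds because the norm is at most $2^{-1/2}$. For $n=0$ and $n=2$ it follows from $\sqrt{b_1^2+b_2^2}\le b_1+b_2^2/(2b_1)$, with $b_1$ the larger entry, and from $7/8\le1-u\le(1-u')^2$. Since $(1+\mu^2)^\ell\le2$,
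$$\|\varphi P_{s,s'}\|_2\le2qE.$$

Put $\varepsilon=3^{-640}$, and choose $C_0$ so that $2C_1Hq\le2C_1e^{-C_0}\le\varepsilon$. For $u=u_j$, we have $u'=u_{j+1}$, and (1), (3), and (6) give
$$\langle f\varphi,P_{s,s'}\rangle\le(e^{-cu_j}+\varepsilon)E,\qquad\langle f,P_{s,s'}\rangle\ge1-\varepsilon .$$
The two parents are drawn independently from $y_t=F(x_t)$. Averaging over them,
$$m_{u_j}(y_{t+1})\le e^{-\psi(cu_j)}\,m_{u_{j+1}}(y_t)^2,\qquad\psi(b)=\ln\frac{1-\varepsilon}{e^{-b}+\varepsilon}.\tag{7}$$
The function $\psi$ is increasing, and $\psi(b)\ge b-5\varepsilon\ge b/2$ for $\sqrt\varepsilon\le b\le1$.

Let $J$ be the largest $j$ with $cu_j\ge\sqrt\varepsilon$. Then $J=O(\ln\ln\ell)$, and $2^ju_j=(1-2\mu)^j/8\ge1/16$ for $j\le J$. Iterating (7) and using $m_u\le1$ gives, for $t>J$,
$$-\ln m(y_t)\ge\sum_{j=0}^J2^j\psi(cu_j).$$
All terms are nonnegative. Because $cu_0\ge1$ and $u_{j+1}\ge u_j/3$, at least 320 indices satisfy $\sqrt\varepsilon\le cu_j\le1$. Each of them contributes at least $c/32$. The sum is therefore at least $10c\ge5\ln\ell$. □

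Trajectories that begin near the center are spread even for very small mutation rates.

**PROPOSITION 2.6:** *If $\mu\ge0.99^\ell$, there is a stable fixed point $\omega$ with $\|\omega-\bar x\|<0.95^\ell$. With probability at least $1-e^{-a\ell}$, its basin of attraction contains all but a fraction $e^{-a\ell}$ of the volume of $\Lambda$.*

**PROOF:** Let $\|x_0-\bar x\|\le0.95^\ell$. Suppose inductively that $\|x_j-\bar x\|\le0.96^\ell$ for $j\le t$.

Since $\bar x=P_{s,s'}$ for complementary strings $s$ and $s'$, Proposition 2.3 gives $|\xi\bar x|_*\le C_1H(7/8)^\ell$. Hence $|\xi x_0|_*\le C\ell\,0.95^\ell$. Likewise, for $j\le t$, we have $\langle f,x_j\rangle\ge1/2$, and so $y_j=F(x_j)\le CHx_j$ componentwise.

The symmetric matrix $(7/8)^{d(s,s')}$ has entries at most 1 and maps $\bar x$ to the constant $(15/16)^\ell$. Its quadratic form at $x_j$ is therefore at most $(15/16)^\ell+0.96^{2\ell}$. By Proposition 2.3,
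$$|\xi x_{j+1}|_*\le C\ell^3(15/16)^\ell\qquad(j\le t).$$
Since $M(\bar x,\bar x)=\bar x$,
$$x_{j+1}-\bar x=M(x_j-\bar x,\;x_j+\bar x)+M(y_j-x_j,\;y_j+x_j).$$
The last term has zero sum. Its norm is at most $8|\xi x_j|_*$, because $y_j-x_j=(\xi x_j-\langle\xi,x_j\rangle x_j)/\langle f,x_j\rangle$. Proposition 2.2 gives
$$\|x_{t+1}-\bar x\|\le C\ell^2\,0.95^\ell(1-2\mu)^t+C\ell^4\mu^{-1}(15/16)^\ell .$$
The second term is $o(0.95^\ell)$, so the induction closes. It follows that $m(y_t)\le C\ell\,0.96^\ell$ for all $t$. Proposition 2.4 now applies to the ball of radius $0.95^\ell$ about $\bar x$. The last display places the common limit $\omega$ in the interior of that ball, so $\omega$ is stable.

A uniformly distributed point $x\in\Lambda$ is proportional to a vector $\zeta$ of independent exponential variables of mean one. Put $v=2^{-\ell}(f\zeta-1)$. Under the original distribution of $f$, the components of $v$ are independent, with mean zero and variance at most $C4^{-\ell}$. Hence $\mathbb E\|v_A\|\le C2^{-(\ell-|A|)/2}$, and $\mathbb E|v|_*\le C(7/8)^\ell$. By Markov's inequality, $|v|_*\le0.9^\ell$ except with probability $e^{-2a\ell}$.

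When $|v|_*\le0.9^\ell$, the identity $F(x)=(\bar x+v)/(1+\sum v_i)$ and (4) give
$$\|\mathcal G(x)-\bar x\|\le2|F(x)-\bar x|_*\le8\cdot0.9^\ell<0.95^\ell .$$
A second application of Markov's inequality, with respect to $f$ alone, finishes the proof. □

The remaining propositions concern failure of convergence. The plan is to construct a robust oscillation involving seven strings and then to find many copies of it in $f$. The oscillation is governed by a planar differential equation.

**PROPOSITION 2.7:** *Let $\Pi(X)=(\gamma+X)(2-X)^2$. For some $\gamma>1$, the system*
$$\dot X=Y/\Pi(X)-1,\qquad\dot Y=-XY\tag{8}$$
*has an asymptotically stable periodic orbit in the region $|X|<1/2$, $Y>0$. The coordinate $X$ takes both signs on this orbit.*

**PROOF:** At the equilibrium $(0,4\gamma)$, the Jacobian has determinant 1 and trace $(\gamma-1)/\gamma$. For $\gamma$ near 1, nearby orbits therefore wind around the equilibrium. They define an increasing analytic return map on the ray $X=0$, $Y>4\gamma$.

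Take $\gamma=1$, so that $\Pi=4-3X^2+X^3$. Put $U=\ln Y$ and $W=X^2/2$. An orbit starting on the ray at height $U_0$ descends through $X>0$ to a height $U_1$, and then ascends through $X<0$ to a height $U_2$. The two arcs are graphs $W_+(U)$ and $W_-(U)$, with
$$\frac{dW_\pm}{dU}=1-\frac{e^U}{4-6W_\pm\pm(2W_\pm)^{3/2}},\qquad W_\pm(U_1)=0 .$$
Both right sides are Lipschitz in $W$, and the one with the plus sign is strictly larger when $W>0$. Hence $W_+>W_-$ to the right of $U_1$, as long as both are defined. Since $W_+(U_0)=0$, this forces $U_2<U_0$.

Fix such a $U_0$ close to the equilibrium. The inequality $U_2<U_0$ persists when $\gamma$ is slightly greater than 1. The equilibrium is then repelling, so the return map moves points close to it outward. By analyticity, the displacement of the return map has an isolated zero at which it changes from positive to negative. This zero gives the required orbit. □

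Fix this $\gamma$. The next construction adapts Weissman's (2026) mechanism, in which a rare group of genotypes and the allele frequency at a "pivot" locus regulate each other. The chain of types used here suits uniform crossover and leads to (8).

Write $(\sigma,k)$ for the five-bit string $\sigma1^k0^{4-k}$. Call $\sigma$ its *pivot* and $k$ its *level*. For a small parameter $\alpha>0$, give seven such strings the following fitness values $g$, and give all other five-bit strings fitness zero:
$$\begin{aligned}
&g(0,0)=1,&&g(1,0)=1-4\alpha^4,\\
&g(1,1)=\tfrac43(1-\tfrac43\alpha),&&g(1,2)=\tfrac83(1-\tfrac43\alpha),\qquad g(0,3)=\tfrac{16}3(1-\tfrac23\gamma\alpha),\\
&g(0,4)=8(1+\tfrac12\alpha^2),&&g(1,4)=8(1-\tfrac12\alpha^2).
\end{aligned}$$
These values lie in $[7/8,9]$. For a distribution $y$ on the seven strings, let $M^0(y)$ be the restriction to those strings of the child distribution under uniform crossover without mutation. Let $T(y)$ be the normalization of $gM^0(y)$. Since $M^0(y)_s\ge y_s^2$,
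$$\|gM^0(y)\|\ge\tfrac78\sum_sy_s^2\ge\tfrac18,\tag{9}$$
and $T$ is continuous. Let $p(y)$ be the proportion of pivot 1 within level 0.

**PROPOSITION 2.8:** *For a suitable $\alpha$, there exist a compact set $K$ with nonempty interior, an integer $n$, a number $\delta_0\in(0,1]$, and numbers $0<p_-<p_+<1$ with the following property. If $y_0\in K$ and $\|y_{t+1}-T(y_t)\|\le\delta_0$ for $0\le t<n$, then $y_n\in K$, and $p(y_0),\dots,p(y_n)$ include a value below $p_-$ and a value above $p_+$.*

**PROOF:** Parents of levels $j\le j'$ have a child of level $k$ with probability $2^{j-j'}$ if $j\le k\le j'$, and with probability zero otherwise. The child's pivot comes independently from either parent.

Let $p_k$ be the proportion of pivot 1 within level $k$, so that $p_1=p_2=1$ and $p_3=0$. Let $w_k$ be $2^{-k}$ times the ratio of the mass of level $k$ to that of level 0. Introduce coordinates $X,D,Z_1,\dots,Z_4$ by
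$$p=\tfrac12+\alpha X,\qquad p_4=p+\alpha^2D,\qquad w_k=\alpha^{3+k}Z_k\quad(1\le k\le4).$$
The estimates below are uniform on compact sets of these coordinates on which the $Z_k$ are positive. A prime denotes the value after applying $T$.

A child of level 0 must have a parent of level 0. Before selection, the proportion of pivot 1 among such children is therefore exactly
$$p+\frac{\sum_kw_k(p_k-p)}{1+2\sum_kw_k}=p+\tfrac12\alpha^4Z_1+O(\alpha^5).$$
Selection subtracts $\alpha^4+O(\alpha^5)$ from this proportion.

A child of level $k\ge1$ must have a parent of level at least $k$. Matings in which neither parent has level 0 make a relative contribution of $O(\alpha^4)$. Thus, with $\pi_1(j)=(p+p_j)/2$ and $\pi_0(j)=1-\pi_1(j)$,
$$w_k'=(1+O(\alpha^4))\sum_\sigma2^{1-k}g(\sigma,k)\sum_{j\ge k}w_j\,\pi_\sigma(j).$$
The same estimate holds separately for each pivot value $\sigma$. We have
$$\pi_1(1)=\pi_1(2)=\tfrac34+\tfrac12\alpha X,\qquad\pi_1(3)=\tfrac14+\tfrac12\alpha X,\qquad\pi_1(4)=\tfrac12+\alpha X+\tfrac12\alpha^2D.$$
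Substitution gives
$$\begin{aligned}
X'&=X+\alpha^3(\tfrac12Z_1-1)+O(\alpha^4),\\
Z_4'&=Z_4-\alpha^3XZ_4+O(\alpha^4),\\
Z_3'&=Z_3+\tfrac23\alpha\,\big(Z_4-(\gamma+X)Z_3\big)+O(\alpha^2),\\
Z_2'&=Z_2+\tfrac23\alpha\,\big(\tfrac12Z_3-(2-X)Z_2\big)+O(\alpha^2),\\
Z_1'&=Z_1+\tfrac23\alpha\,\big(\tfrac32Z_2-(2-X)Z_1\big)+O(\alpha^2),\\
D'&=\tfrac12D-\tfrac14+O(\alpha).
\end{aligned}$$

Put $Y=\frac38Z_4$, and define
$$Z_3^*=\frac{Z_4}{\gamma+X},\qquad Z_2^*=\frac{Z_3^*}{2(2-X)},\qquad Z_1^*=\frac{3Z_2^*}{2(2-X)}=\frac{2Y}{\Pi(X)},$$
$$R=|Z_1-Z_1^*|+2|Z_2-Z_2^*|+4|Z_3-Z_3^*| .$$
For $|X|\le1/2$, we have $\frac23(\gamma+X)\ge\frac13$ and $\frac23(2-X)\ge1$. The $Z_k^*$ change by $O(\alpha^3)$ in one step. Hence
$$R'\le(1-\alpha/6)R+O(\alpha^2).$$
For small $\alpha$, the conditions $R\le\sqrt\alpha$ and $|D|\le1$ are thus preserved, and become strict, as long as $(X,Y)$ stays in a fixed compact subset of the region $|X|<1/2$, $Y>0$. Under these conditions, $(X,Y)$ advances by $\alpha^3$ times the vector field (8), with error $O(\alpha^{7/2})$.

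By Proposition 2.7, there are a compact neighborhood $N$ of the periodic orbit, a time $\tau$, and a number $X_0>0$ with the following properties. Every solution of (8) starting in $N$ stays in the region $|X|<1/2$, $Y>0$. During $[0,\tau]$ it reaches both $X>2X_0$ and $X<-2X_0$. At time $\tau$ it is in the interior of $N$. Set
$$K=\{(X,Y)\in N,\ R\le\sqrt\alpha,\ |D|\le1\},\qquad n=\lfloor\tau\alpha^{-3}\rfloor,\qquad p_\pm=\tfrac12\pm\alpha X_0 .$$
By the discrete Gronwall inequality, the first $n$ iterates of a point of $K$ follow the corresponding solution of (8) with an error that tends uniformly to zero with $\alpha$. For small $\alpha$, therefore, $T^n$ maps $K$ into its interior, and $p$ passes below $p_-$ and above $p_+$ on the way.

Fix such an $\alpha$. Since $T$ is uniformly continuous and $K$ is compact, the same conclusions hold when each step is perturbed by a sufficiently small $\delta_0$. □

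All the objects in Proposition 2.8 are now fixed, independently of $\ell$. For $z\in\{0,1\}^{\ell-5}$, the *core* at $z$ consists of the seven strings above, each followed by $z$. Given a distribution $y$ on $\Omega$, let $\beta_z(y)$ be its mass outside this core, and let $\hat y$ be its normalized restriction to the core.

In the next proposition, $f$ need not be unstructured.

**PROPOSITION 2.9:** *There are constants $C_0$ and $\beta_0\in(0,1/2)$ such that, if $c\le\ln H-C_0$, then with probability at least $1-e^{-a\ell}$ there are at least $e^{\ell/3}$ strings $z$ with the following property. Whenever $y=F(x)$ satisfies $\beta_z(y)<\beta_0$, the vector $y'=F(x')$ with $x'=\mathcal G(x)$ satisfies*
$$\beta_z(y')<\beta_0,\qquad\|\hat y'-T(\hat y)\|\le\delta_0.\tag{10}$$
*If instead $x'$ consists of $r$ independent samples from $\mathcal G(x)$, then (10) holds with probability at least $1-16e^{-arq}$.*

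**PROOF:** Put $\theta=1/(300B)$. Constants $\beta_0$, $\eta$, and $C_0$ will be chosen below, in that order. Given $\eta$, fix an integer $h$ with $2C_1(3/4)^h\le\eta$.

Call $z$ *planted* if $|f_i-\theta Hg_i|\le1$ for each of the seven strings $i$ in its core. Call $z$ *quiet* if
$$\sum_{i\notin\text{core}}f_iP_{s,s'}(i)\le B+\eta Hq\tag{11}$$
for all $s$ in the core and all $s'$ with $d(s,s')\le h$.

We first count, under the original distribution of $f$, the strings that are both planted and quiet. By condition 2, each $z$ is planted with probability at least
$$\exp(-7(10B\theta H)^\kappa)\ge e^{-\ell/4}.$$
These events are independent. The number of planted strings has mean $\nu\ge2^{\ell-5}e^{-\ell/4}$, and by Chebyshev's inequality it is at least $\nu/2$ except with probability $4/\nu$.

There are only polynomially many pairs $(s,s')$ in (11). By (1) and (2), a given $z$ fails to be quiet with probability at most $e^{-a\ell}$. Quietness does not involve the fitness values on the core at $z$, so it is independent of $z$ being planted. By Markov's inequality, at most $\nu/4$ strings are planted but not quiet, except with probability $4e^{-a\ell}$. Thus, outside an event of exponentially small probability, (3) holds and at least $\nu/4\ge e^{\ell/3}$ strings are both planted and quiet.

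Fix such a $z$, suppose that $\beta_z(y)<\beta_0$, and put
$$V=\frac{f\,\mathcal G(x)}{\theta Hq}.$$
The vector $y'$ is the normalization of $V$.

Consider $V$ outside the core. By (1), (3), and the choice of $h$, inequality (11) also holds when $d(s,s')>h$. It therefore holds whenever at least one parent is in the core. Both parents are outside the core with probability at most $\beta_0^2$, and in that case $\langle f,P_{s,s'}\rangle\le B+2C_1Hq$. Hence
$$\sum_{i\notin\text{core}}V_i\le\frac B{\theta Hq}+\frac\eta\theta+\frac{2C_1\beta_0^2}\theta.\tag{12}$$

Now consider $V$ on the core. For parents $s,s'$ and a child $i$, all in the core, $P_{s,s'}(i)/q$ differs by $O(\mu)$ from the corresponding five-bit probability without mutation. Some parent lies outside the core with probability at most $2\beta_0$, and $P_{s,s'}(i)\le q$ always. Since $z$ is planted,
$$\|V|_{\text{core}}-gM^0(\hat y)\|\le C(\beta_0+\mu+H^{-1}).\tag{13}$$

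Choose $\beta_0$ so small that, for large $\ell$, the right side of (13) is at most $\delta_0/80$ and the last term of (12) is at most $\beta_0/120$. Take $\eta=\theta\beta_0/120$. Since $Hq\ge e^{C_0}/2$, a large $C_0$ makes the first term of (12) at most $\beta_0/120$ as well. The bounds (12) and (13) are then at most $\beta_0/40$ and $\delta_0/80$.

Even twice these bounds imply (10). Indeed, (9) then shows that the core carries weight at least $1/10$, so that $\beta_z(y')\le\beta_0/2$. It also shows that $\|\hat y'-T(\hat y)\|\le2(\delta_0/40)/(1/8)\le\delta_0$.

For a finite sample, each of the seven core components of $V$, and also its total outside the core, is replaced by an average of $r$ independent variables. These variables lie in $[0,C/q]$ and have mean at most $C$, so their variance is at most $C/q$. By Bernstein's inequality, all eight averages lie within the tolerance just allowed, except with probability $16e^{-arq}$. □

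The pieces can now be assembled.

**THEOREM 2.1:** *Consider the simple GA with proportional selection, uniform crossover at rate one, and a random fitness function of order $\kappa\in[1,2]$. There are positive constants $C$ and $a$, depending only on $\kappa$ and $B$, such that for all large $\ell$ and each $\mu\in[0,1/2]$, the following hold with probability at least $1-e^{-a\ell}$.*

**(a)** *Suppose that $f$ is unstructured and $\mu\ell\ge\kappa^{-1}\ln\ell+C$. Then $\mathcal G$ is focused and has exactly one fixed point $\omega$. This point is stable, and*
$$\|\mathcal G^t(x)-\omega\|\le\ell^2(1-\mu)^t\qquad\text{for all }x\in\Lambda,\ t\ge0 .$$

**(b)** *Suppose that $\mu\ell\le\kappa^{-1}\ln\ell-C$. Then $\mathcal G$ is not focused. In fact, $\Lambda$ contains at least $e^{\ell/3}$ disjoint nonempty open sets from which no trajectory converges.*

**(c)** *Suppose that $f$ is unstructured and $\mu\ge0.99^\ell$. Then $\mathcal G$ has a stable fixed point within $0.95^\ell$ of the center of $\Lambda$, whose basin contains all but a fraction $e^{-a\ell}$ of the volume of $\Lambda$.*

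**PROOF:** For (a), Proposition 2.5 allows Proposition 2.4 to be applied with $S=\Lambda$ and $\eta=\ell^{-5}$. Since $(1-\mu)^{-t_0}\le2^{t_0}$ is at most a power of $\ln\ell$, the displayed bound follows for $t>t_0$. For $t\le t_0$, its right side exceeds 2.

For (b), associate with each $z$ supplied by Proposition 2.9 the set
$$O_z=\{x:\ y=F(x)\text{ satisfies }\beta_z(y)<\beta_0\text{ and }\hat y\in\operatorname{int}K\}.$$
These sets are open and nonempty because $F$ is a homeomorphism of $\Lambda$. They are disjoint because $\beta_0<1/2$. Along a trajectory from $O_z$, (10) holds at every step. By Proposition 2.8, $\hat y$ returns to $K$ every $n$ generations, and in between $p(\hat y)$ passes below $p_-$ and above $p_+$. The limit of a convergent trajectory would have $\hat y\in K$, where $p$ is continuous. Hence the trajectory does not converge.

Part (c) is Proposition 2.6. □

## 3. Conclusion

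For the algorithm and the unstructured fitness functions considered here, the typical truth of the fundamental conjecture is decided by one quantity: the largest fitness value times the probability $(1-\mu)^\ell$ of copying a string exactly. When this product is small, the conjecture holds. When it is large, the conjecture fails. The two subsections below discuss the scope of this statement and what it says about genetic search.

### 3.1 Hypotheses

Parts (a) and (c) of Theorem 2.1 use independence, equal means, and the upper tail bound. They do not use the lower bound on the density, so they also apply to bounded fitness values, with $\kappa=2$. Part (b) does use the lower bound, and nothing is claimed about failure of convergence for bounded fitness values.

Part (b) extends to uniform crossover at any rate $\chi$ sufficiently close to one. Omitting crossover replaces $P_{s,s'}$ by $P_{s,s}$ with probability $1-\chi$, which changes (12) and (13) by only $O(1-\chi)$. Parts (a) and (c) depend on crossover being applied to every child. One-point crossover and moderate crossover rates remain open.

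The threshold is located to within an additive constant in $\mu\ell$. The behavior inside that window is not determined. The constants produced by the proof are very large, and the theorem gives no information about short strings.

### 3.2 Implications

Above the threshold, logarithmic convergence holds in a stronger form than Vose's theorem provides. No initial populations need be excluded, and the time to come within $\delta$ of the limit is at most $\lceil\mu^{-1}\ln(\ell^2/\delta)\rceil$. This is polynomial in the string length, although $\Lambda$ has dimension $2^\ell-1$. By part (c), however, the limit is exponentially close to the uniform distribution. On an unstructured function, then, mutation rates above the threshold secure convergence only by erasing what selection has found.

Below the threshold, the conclusion of Vose's theorem fails along with its hypothesis, as is seen by taking a density supported in one of the sets $O_z$. No contrivance is needed to produce this failure. At the mutation rate $1/\ell$ and for long strings, it occurs with high probability after any function with values in $[0,1]$ is perturbed by independent half-normal noise of any fixed size. A small random perturbation of fitness, which repairs hyperbolicity, can thus destroy focus.

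Part (c) shows how easily this can be missed. Suppose that $\ell$ is large, that $\mu\ge0.99^\ell$, and that an experiment draws both the fitness function and the initial population uniformly from the simplex. With overwhelming probability it will observe convergence, even at mutation rates for which almost every function it examines is a counterexample to the conjecture.

Finally, the oscillations are not an artifact of infinite populations. Start a population of size $r$ in one of the sets $O_z$. By Propositions 2.8 and 2.9, the ratio of the frequencies of two particular strings continues to swing between two fixed levels for $N$ generations, with probability at least $1-16Ne^{-arq}$. When $\mu=1/\ell$, the factor $q$ is bounded away from zero. The oscillation then persists for a time exponential in $r$, with a rate independent of the string length. In this instance the signal provided by $\mathcal G$ dominates the sampling noise at population sizes that do not grow with the search space, and that signal does not lead to a fixed point.
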